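# The Limits of First-Order Bilevel Optimization: Exact Accuracy and the Optimal Number of Corrections

Claude

*Autonomous unpublished manuscript*

## Abstract

First-order bilevel optimization (FO-BLO) runs an inner loop of $r$ gradient steps and skips the backward pass. Likhosherstov et al. showed that it can miss the stationary points of the outer objective, and they repaired it with occasional exact corrections. We determine how far both results can be improved. Let $\alpha$ be the inner step size, let $L_1$ and $L_2$ bound the outer gradients and the Hessians, and let $\tau=r\alpha L_2\le 1/2$. We prove that FO-BLO reaches every gradient norm above
$$\epsilon^*=L_1\max_{\zeta\in\mathbb C,\ |\zeta|\le\alpha L_2}\operatorname{Im}\,(1+\zeta)^r .$$
No method that uses each task for one forward run reaches a gradient norm below $\epsilon^*$, unless its number of runs is at least linear in the dimension. We then show that a gradient norm $\epsilon\ll\epsilon^*$ costs $\Theta(\tau^2/\epsilon^3)$ corrections, even when any dimension-independent number of forward runs is free.

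## 1 Introduction

In bilevel optimization (BLO), an outer objective is evaluated at the end of an inner training loop. Model-agnostic meta-learning [3] is a standard example. The exact outer gradient requires a backward pass through the $r$ inner steps, whose iterates must be stored or recomputed. FO-BLO avoids this pass by using the outer-loss gradient at the last inner iterate.

Likhosherstov et al. [1, 2] constructed problems on which FO-BLO stays away from every stationary point. Their remedy, UFO-BLO, follows a forward run by an exact backward pass with probability $q$. In constant memory, the forward run (a *rollout*) costs $O(r)$ gradient evaluations and their backward pass (a *correction*) costs $O(r^2)$.

Their counterexample concerns one update rule. A rollout contains much more than its last gradient, and a method could combine the iterates, losses and gradients of many adaptively chosen rollouts. This leaves open when corrections are necessary, and how many are needed. We prove the following.

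- FO-BLO reaches every accuracy above $\epsilon^*$ (Theorem 2). Below $\epsilon^*$, every method without corrections needs $\Omega(p)$ rollouts in dimension $p$ (Theorem 3). Thus **FO-BLO has the best worst-case accuracy of any dimension-free method without corrections, including the constant**.
- For $\epsilon$ below a fixed fraction of $\epsilon^*$, every method with $o(p)$ rollouts needs $\Omega(\tau^2/\epsilon^3)$ corrections (Theorem 4).
- A lazy variant of UFO-BLO attains this number in $O(p)$ memory (Theorem 1).

The lower bounds come from a construction that places a prescribed function in the outer objective while each rollout reveals only $O(1)$ nats about it.

## 2 Preliminaries

### 2.1 Problem statement

A random task $\mathcal T$ specifies losses $\mathcal L^{in},\mathcal L^{out}:\mathbb R^p\to\mathbb R$. The inner loop and the outer objective are
$$\phi_0=\theta,\qquad \phi_{j+1}=\phi_j-\alpha\nabla\mathcal L^{in}(\phi_j),\qquad \mathcal M(\theta)=\mathbb E_{\mathcal T}\,\mathcal L^{out}(\phi_r).$$
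Norms are Euclidean or operator norms. We use the assumptions of [1], with the initial gap made explicit.

**Assumption 1.** For every task, both losses are twice differentiable with Hessians of norm at most $L_2$, the Hessian of $\mathcal L^{in}$ is $L_3$-Lipschitz, and $\|\nabla\mathcal L^{out}\|\le L_1$. The objective $\mathcal M$ is finite, can be differentiated under the expectation, and satisfies $\mathcal M(0)-\inf\mathcal M\le\Delta$.

Throughout, $\kappa=\alpha L_2$ and $\tau=r\kappa\le1/2$. Step sizes of order $1/(rL_2)$ are the usual regime for multi-step convergence guarantees [6]. In the main text, $O(\cdot)$ hides only $L_1,L_2,L_3,\Delta$.

### 2.2 Exact and first-order gradients

Let $J=\partial\phi_r/\partial\theta$, the product of the matrices $I-\alpha\nabla^2\mathcal L^{in}(\phi_j)$. Define
$$\mathcal G_{FO}(\theta,\mathcal T)=\nabla\mathcal L^{out}(\phi_r),\qquad \mathcal G=J^\top\mathcal G_{FO},\qquad \mathcal C=\mathcal G-\mathcal G_{FO}.$$
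Then $\nabla\mathcal M=\mathbb E\,\mathcal G$. FO-BLO is mini-batch SGD with $\mathcal G_{FO}$. UFO-BLO adds $\mathcal C/q$ with probability $q$.

Since $(1+\kappa)^r\le e^\tau\le1+2\tau$, each $\phi_j$ is 2-Lipschitz in $\theta$ and $\|J-I\|\le2\tau$. Changing one factor at a time shows that $J$ is $4r\alpha L_3$-Lipschitz. Hence $\|\mathcal C\|\le D$, $\mathcal C$ is $\delta$-Lipschitz, and $\mathcal G$ is $L$-Lipschitz, where
$$D=2\tau L_1,\qquad \delta=4\tau(L_2+L_1L_3/L_2),\qquad L=2L_2+\delta .$$

### 2.3 Rollouts and corrections

A method can make two kinds of request.

- **Rollout.** It names $\theta$, and a fresh task is drawn. It receives $\phi_0,\dots,\phi_r$ and the values and gradients of both losses at all these points.
- **Correction.** It names any $\theta$ and any task drawn earlier. It receives the same data for that pair, together with both Hessians at every $\phi_j$.

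An *$(N,n)$-method* makes at most $N$ rollouts and $n$ corrections and outputs $\hat\theta$. It may be adaptive and randomized, with unlimited memory, precision and computation. It *reaches accuracy $\epsilon$* if $\mathbb E\|\nabla\mathcal M(\hat\theta)\|\le\epsilon$ on every problem in $\mathbb R^p$ satisfying Assumption 1.

FO-BLO, Reptile [4], and any other way of processing fresh rollouts are $(N,0)$-methods. Every second access to a task counts as a correction, including a finite-difference probe.

## 3 Lazily corrected first-order bilevel optimization

The term $\mathcal C$ is small and varies slowly, so an estimate of its mean can be reused. Algorithm 1 maintains this estimate with the SPIDER recursion [12].

> **Algorithm 1: Lazily corrected FO-BLO.**
>
> Set $\epsilon_0=\epsilon/10$, $m=\lfloor L/\delta\rfloor$, $b=\lceil D/\epsilon_0\rceil$, $k_{\max}=\lceil\Delta L/\epsilon_0^2\rceil$ and $\theta_0=0$. For $k=0,\dots,k_{\max}-1$:
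>
> 1. If $mb$ divides $k$, set $y$ to the mean of $\mathcal C(\theta_k,\mathcal T)$ over $b^2$ fresh tasks.
> 2. Otherwise, if $m$ divides $k$, add to $y$ the mean of $\mathcal C(\theta_k,\mathcal T)-\mathcal C(\theta_{k-m},\mathcal T)$ over $b$ fresh tasks.
> 3. Let $v$ be $y$ plus the mean of $\mathcal G_{FO}(\theta_k,\mathcal T)$ over $\lceil L_1^2/\epsilon_0^2\rceil$ fresh tasks.
> 4. Set $\theta_{k+1}=\theta_k-(\epsilon_0/L)\,v/\|v\|$, with no move if $v=0$.
>
> Return $\theta_k$ for a uniformly random $k<k_{\max}$.

**Theorem 1 (Upper bound on corrections).** *For $0<\epsilon\le D$, Algorithm 1 reaches accuracy $\epsilon$ with $O(\epsilon^{-4})$ rollouts and $O(\tau^2\epsilon^{-3})$ corrections.*

With the memory-efficient backward pass of [1], the algorithm stores a constant number of vectors.

## 4 Optimality results

We first identify the accuracy available without corrections, and then show that Theorem 1 is tight. All proofs are in Appendix A. Recall that
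$$\epsilon^*=L_1\max_{|\zeta|\le\kappa}\operatorname{Im}\,(1+\zeta)^r .$$
It equals $\tau L_1$ for $r=1$ and lies between $\tau L_1/2$ and $D$ in general. For $r\ge2$ it is strictly smaller than the direct bias bound $L_1((1+\kappa)^r-1)$.

**Theorem 2 (Accuracy of FO-BLO).** *There is $\lambda\in[1,2]$, depending only on $r$ and $\kappa$, such that $\|\mathcal G-\lambda\mathcal G_{FO}\|\le\epsilon^*$ for every task and every $\theta$. Run $k$ iterations of FO-BLO from $0$ with any batch size and steps $\gamma_i>0$. Output $\theta_{i-1}$ with probability proportional to $\gamma_i$. Then*
$$\mathbb E\|\nabla\mathcal M(\hat\theta)\|^2\le(\epsilon^*)^2+\frac{4\Delta+2LL_1^2\sum_{i\le k}\gamma_i^2}{\sum_{i\le k}\gamma_i}.$$

**Theorem 3 (Optimality of FO-BLO).** *There is $\Delta_0=\Delta_0(L_1,L_2)$ such that, if $\Delta\ge\Delta_0$ and $\epsilon<\epsilon^*$, the following holds for some $c'>0$ independent of $p$. For all large $p$, no $(c'p,\,0)$-method reaches accuracy $\epsilon$.*

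**Theorem 4 (Lower bound on corrections).** *For all $L_1,L_2,L_3,\Delta>0$ there is $c>0$ with the following property. For all $r,\alpha$ with $\tau\le1/2$ and all $0<\epsilon\le c\tau$, there is $c'>0$ such that, for all large $p$, no $(c'p,\ c\tau^2\epsilon^{-3})$-method reaches accuracy $\epsilon$.*

In the hard problems, the inner gradients and the losses at the origin are bounded independently of $p$. On such problems, one-point smoothing [16] estimates $\nabla\mathcal M$ from polynomially many rollouts. Some limit on the rollouts in terms of $p$ is therefore needed.

## 5 Comparison to other methods for BLO

Table 1 collects the bounds. The UFO-BLO row uses the standard SGD analysis and the second-moment bound $2L_1^2+2D^2/q$. Its number of corrections can be reduced by a factor of order $1/\epsilon$, and no further.

**Table 1.** Cost of accuracy $\epsilon$.

| Method | Accuracy | Rollouts | Corrections |
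|---|---|---|---|
| FO-BLO (Theorem 2) | $\epsilon>\epsilon^*$ | independent of $p$ | $0$ |
| **Any method (Theorem 3)** | $\epsilon<\epsilon^*$ | more than $c'p$ | if $0$ |
| Exact-gradient SGD | any | $O(\epsilon^{-4})$ | $O(\epsilon^{-4})$ |
| UFO-BLO [1, 2], $q=\tau^2$ | any | $O(\epsilon^{-4})$ | $O(\tau^2\epsilon^{-4})$ expected |
| Exact-gradient SPIDER [12] | any | $O(\epsilon^{-3})$ | $O(\epsilon^{-3})$ |
| **Algorithm 1** | $\epsilon\le D$ | $O(\epsilon^{-4})$ | $O(\tau^2\epsilon^{-3})$ |
| **Any method (Theorem 4)** | $\epsilon\le c\tau$ | if at most $c'p$ | $\Omega(\tau^2\epsilon^{-3})$ |

## 6 Related work

**Bias of first-order meta-learning.** Fallah et al. [5] bound the error of one-step first-order MAML and show that it need not vanish. The papers [1, 2] give counterexamples for every $r$, and [2] bounds the bias and optimizes $q$. Beikmohammadi et al. [9] match the order of the error of a first-order meta-policy-gradient method. These lower bounds concern specific update rules. The Hessian-free methods of [5, 7] make additional queries to the same task, and [8] analyzes a different outer objective.

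**Oracle lower bounds.** Our chain function is a block version of that of Carmon et al. [10]. Placing the noise at the current link is an idea of Arjevani et al. [11], who prove an $\Omega(\epsilon^{-3})$ bound under mean-square smoothness. The exponent 3 is thus familiar. Theorem 4 shows that it survives free rollouts, with the sharp factor $\tau^2$ and with every task smooth. Recent first-order lower bounds for bilevel problems [14] concern an exactly solved inner problem and charge for every query.

**Tools.** Algorithm 1 combines [12] with the use of a cheap biased gradient, as in [1, 13]. The passage to the complex plane in Theorem 2 follows the idea of scaled relative graphs [15].

## 7 Conclusion

For $\tau\le1/2$, FO-BLO attains the optimal dimension-free accuracy $\epsilon^*$ among methods without corrections. Much higher accuracy costs $\Theta(\tau^2/\epsilon^3)$ corrections.

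We do not determine the number of corrections in the constant-factor window $c\tau<\epsilon<\epsilon^*$. Our hard problems use a continuum of tasks and distinct, nonconvex inner and outer losses. Their inner gradients are large, which [1] permits, so the lower bounds do not cover the extra condition $\|\nabla\mathcal L^{in}\|\le L_1$ of [2].

# Appendix A. Proofs

## A.1 Theorem 1

Between updates of $y$, the iterate moves at most $m\epsilon_0/L\le\epsilon_0/\delta$. So each difference in step 2 has norm at most $\epsilon_0$.

Just after an update, $y-\mathbb E_{\mathcal T}\mathcal C(\theta_k,\mathcal T)$ is a sum of martingale differences. One has second moment at most $D^2/b^2\le\epsilon_0^2$, and fewer than $b$ others have second moment at most $\epsilon_0^2/b$. Reusing $y$ and sampling $\mathcal G_{FO}$ each add at most $\epsilon_0$ to the expected error. Thus $\mathbb E\|v-\nabla\mathcal M(\theta_k)\|\le4\epsilon_0$.

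By smoothness,
$$\mathcal M(\theta_{k+1})\le\mathcal M(\theta_k)-\frac{\epsilon_0}{L}\Big(\|\nabla\mathcal M(\theta_k)\|-2\|v-\nabla\mathcal M(\theta_k)\|-\frac{\epsilon_0}2\Big).$$
Summing gives $\mathbb E\|\nabla\mathcal M(\hat\theta)\|\le9.5\,\epsilon_0<\epsilon$.

There are $u=\lceil k_{\max}/m\rceil=O(1+\tau/\epsilon^2)$ updates. They use at most $b^2+3bu=O(\tau^2/\epsilon^3)$ corrections. Step 3 dominates the number of rollouts. ∎

## A.2 Theorem 2

**Lemma 1.** *Let $r\kappa\le1/2$, and let $\zeta$ maximize $\operatorname{Im}(1+\zeta)^r$ over $|\zeta|\le\kappa$. Write $w_j=(1+\zeta)^j=a_j+if_j$. Then:*

1. *$|\zeta|=\kappa$, and $\beta_j:=a_{j+1}/a_j-1\in[0,\kappa]$ for $0\le j<r$;*
2. *$1\le a_j\le2$ for $j\le r$, and $r\kappa/2\le f_r\le1$;*
3. *$\big|\prod_{j=1}^r(1+\zeta_j)-a_r\big|\le f_r$ whenever all $|\zeta_j|\le\kappa$.*

*Proof.* Walsh's coincidence theorem [17] states that the value of a symmetric multi-affine polynomial at points of a closed disc is also attained with all arguments equal to one point of that disc. So every product in part 3 equals $(1+\zeta')^r$ for some $|\zeta'|\le\kappa$.

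It follows that $\zeta$ also maximizes $\operatorname{Im}[(1+\zeta')w_{r-1}]$ over $\zeta'$. Therefore $|\zeta|=\kappa$ and $\arg(\zeta w_{r-1})=\pi/2$. Every point $1+\zeta'$ has argument at most $\arcsin\kappa\le\pi/(6r)$ in absolute value. Since $f_r>0$, the angle $\vartheta_0=\arg(1+\zeta)$ is positive, and
$$\arg(\zeta w_j)=\pi/2-(r-1-j)\vartheta_0\in[j\vartheta_0,\ \pi/2].$$
Thus $a_{j+1}-a_j=\operatorname{Re}(\zeta w_j)\in[0,\kappa a_j]$, which proves part 1.

Part 2 follows from part 1, from $|w_j-1|\le e^{1/2}-1$, and from $f_r\ge\operatorname{Im}(1+i\kappa)^r\ge\sin(r\arctan\kappa)$.

For part 3, the maximum principle and conjugation reduce us to the upper half of the circle $|\zeta'|=\kappa$. With $k=\sqrt{1-\kappa^2}$, this arc is
$$1+\zeta'=ke^{t+i\vartheta},\qquad\cos\vartheta=k\cosh t,\qquad\vartheta\ge0 .$$
Let $w=(1+\zeta')^r$, let $T_r$ be the Chebyshev polynomial, and put
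$$Z(t)=\frac{f_r^2-|w-a_r|^2}{|w|}=2a_rT_r(k\cosh t)-k^re^{rt}-(a_r^2-f_r^2)k^{-r}e^{-rt}.$$
The identity $(x^2-1)T_r''+xT_r'=r^2T_r$ gives
$$Z''-r^2Z=2a_r\kappa^2\,T_r''(\cos\vartheta)\ge0,$$
because $\cos\vartheta$ exceeds the largest zero $\cos(\pi/2r)$ of $T_r$.

The point $\zeta$ corresponds to an interior parameter $t_*$. There $\operatorname{Re}w=a_r$ and $\operatorname{Im}w$ is maximal, so $Z(t_*)=Z'(t_*)=0$. Hence, on both sides of $t_*$,
$$Z(t)=\int_{t_*}^t\frac{\sinh(r(t-s))}{r}\,(Z''-r^2Z)(s)\,ds\ge0.\qquad∎$$

*Proof of Theorem 2.* Let $g=\mathcal G_{FO}$, which we may assume is nonzero, and let $\hat g=g/\|g\|$. The map
$$\iota(v)=\langle v,\hat g\rangle+i\,\|v-\langle v,\hat g\rangle\hat g\|$$
preserves norms and is 1-Lipschitz. So if $\|A\|\le\kappa$, then $\iota(v+Av)=(1+\zeta')\iota(v)$ for some $|\zeta'|\le\kappa$. Applying this $r$ times and using Lemma 1,
$$\|J^\top g-a_rg\|=\big|\iota(J^\top g)-a_r\|g\|\big|\le f_r\|g\|\le\epsilon^* .$$
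Take $\lambda=a_r$. Averaging over tasks gives
$$\lambda\langle\nabla\mathcal M,\mathbb E\mathcal G_{FO}\rangle\ge\|\nabla\mathcal M\|^2-\epsilon^*\|\nabla\mathcal M\|\ge\tfrac12\big(\|\nabla\mathcal M\|^2-(\epsilon^*)^2\big).$$
Therefore
$$\mathbb E\mathcal M(\theta_i)\le\mathbb E\mathcal M(\theta_{i-1})-\frac{\gamma_i}{2\lambda}\big(\mathbb E\|\nabla\mathcal M(\theta_{i-1})\|^2-(\epsilon^*)^2\big)+\frac{LL_1^2\gamma_i^2}2 .$$
Sum over $i$ and use $\lambda\le2$. ∎

## A.3 Theorem 3

We first build tasks that hide a function $B$. The inner loop will rescale $\theta$ and write the number $B(\theta)$ along a fresh random direction $e$, where the outer loss reads it. The exact gradient then contains $\nabla B$, although the iterates hardly move along $\nabla B$.

### Ingredients

Fix a smooth nondecreasing $\omega:\mathbb R\to[0,\pi/2]$ that equals $0$ on $(-\infty,1]$ and $\pi/2$ on $[2,\infty)$. For $h\in(0,1]$ let
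$$\chi_h(x)=\cos\omega(1+h\log\|x\|),\qquad\chi_h(0)=1.$$
This cutoff equals 1 for $\|x\|\le1$ and 0 for $\|x\|\ge e^{1/h}$. Its derivative of order $k\in\{1,2,3\}$ has norm at most $Ch\|x\|^{-k}$. Here and below, $C$ denotes absolute constants.

Fix a smooth bounded $S:\mathbb R\to\mathbb R$ with $S(z)=z$ on $[-2,2]$, $|S'|\le1$ and $|S''|\le L_2/(2L_1)$.

Fix $\eta\in(0,1/2]$. From now on, $a_j,f_j,\beta_j$ come from Lemma 1 applied to $\kappa'=(1-\eta)\kappa$.

The input consists of smooth functions $B,V,\Gamma$ on $\mathbb R^p$ and numbers $R_0,\mu>0$ independent of $p$. We require the following, with $c_0$ chosen below.

- **(H1)** $B$ vanishes for $\|x\|\ge R_0$. Also $\|\nabla B\|\le1$ and $\|\nabla^2B\|,\|\nabla^3B\|\le c_0$.
- **(H2)** $\Gamma$ and the first two derivatives of $V$ and $\Gamma$ are bounded independently of $p$. For $\|x\|\ge R_0$, $\Gamma$ is constant and $\langle\nabla V(x),x\rangle\ge a_r\mu\|x\|$.
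- **(H3)** For every unit vector $e$, with $\Pi=I-ee^\top$, the function
$$F(\psi)=V(\Pi\psi/a_r)+\Gamma(\Pi\psi/a_r)\,S(\langle e,\psi\rangle)$$
satisfies $\|\nabla F\|\le L_1$ and $\|\nabla^2F\|\le L_2$.

### One inner step

Let $A_j$ be $\kappa'$ times the reflection of $\mathbb R^2$ for which $A_j(a_j,f_j)=(a_{j+1}-a_j,\ f_{j+1}-f_j)$. It exists because $|w_{j+1}-w_j|=\kappa'|w_j|$. Then
$$(A_j-\beta_jI)(a_j,f_j)=\big(0,\ f_{j+1}-(1+\beta_j)f_j\big).\tag{1}$$
Define
$$q_j(v)=\tfrac12\chi_{h_0}(v/b_0)\,v^\top(A_j-\beta_jI)v,\qquad Q_j(\psi)=q_j\big(a_jB(\Pi\psi/a_j),\ \langle e,\psi\rangle\big).$$
By the product rule, $\nabla^2q_j$ is within $Ch_0\kappa$ of $\chi_{h_0}(v/b_0)(A_j-\beta_jI)$. Also $\|\nabla^3q_j\|\le C\kappa/b_0$ and $\|\nabla q_j\|\le C\kappa b_0e^{1/h_0}$.

The map inside $q_j$ has a Jacobian $W$ with orthogonal rows of norm at most 1. Its second and third derivatives have norm at most $c_0$. The interval $[-\kappa'-\beta_j,\ \kappa'-\beta_j]$ contains 0 and the spectrum of $A_j-\beta_jI$. So it contains the spectrum of $tW^\top(A_j-\beta_jI)W$ for every $t\in[0,1]$.

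Choose $h_0$ small, then $b_0\ge4$ large, then $c_0$ small. These choices depend **only on $\eta,L_2,L_3$**, and the chain rule gives
$$\|\beta_jI+\nabla^2Q_j\|\le(1-\eta/2)\kappa,\qquad\|\nabla^3Q_j\|\le\alpha L_3/2.\tag{2}$$

### The random task

Take $h>0$ small and then $p$ large. In the rest of the appendix, $O(\cdot)$ may depend on everything fixed before $h$, but not on $h$ or $p$.

Draw the following independently:

- uniform unit vectors $e$ and $d$;
- for $0\le j<r$, vectors $g_j\sim\mathcal N(0,I/p)$ conditioned on $\|g_j\|\le2$;
- for $0\le j<r$, numbers $\upsilon_j,\upsilon_j'$ uniform on $[-1,1]$.

We call $m_j=h(g_j+\upsilon_je)$ and $\upsilon'_j$ the *masks*. Put $\Lambda=40e^{1/h}/h$ and $o_j=j\Lambda d+\sum_{i<j}m_i$. Define
$$P_j(\psi)=\chi_h(h\psi/4)\Big[\tfrac12\beta_j\|\psi\|^2+Q_j(\psi)+\langle m_j,\psi\rangle+\upsilon_j'\Big],$$
$$\mathcal L^{in}(\phi)=-\frac1\alpha\Big[\Lambda\langle d,\phi\rangle+\sum_{j<r}P_j(\phi-o_j)\Big],\qquad\mathcal L^{out}(\phi)=F(\phi-r\Lambda d).$$

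Call $\theta$ *near* if $\|\theta\|\le1/h$ and $|B(\theta)|\le1$, and *far* if $\|\theta\|>1/h$. A rollout from $\theta$ is *regular* if $|\langle e,\theta\rangle|$ and $|\langle d,\theta\rangle|$ are at most $h^2\|\theta\|$. By concentration on the sphere, it is irregular with probability at most $4\exp(-ph^4/2)$.

**Lemma 2.**

*(a) Every such task obeys the derivative bounds of Assumption 1. If $B(0)=0$, the outer loss reached from $\theta=0$ is $F(0)+O(h)$.*

*(b) For near $\theta$, $\ \mathbb E\,\mathcal G(\theta,\mathcal T)=\nabla(V+f_r\Gamma B)(\theta)+O(h)$. For far $\theta$, $\ \langle\mathbb E\,\mathcal G(\theta,\mathcal T),\theta/\|\theta\|\rangle\ge\mu-O(h)$.*

*(c) A regular far rollout does not depend on $B$. For a regular near rollout there is a random vector $Y$ with three properties.*

- *The answer is computed from $(\theta,e,d,Y)$ and from $F,\nabla F$ at $r+1$ points determined by them.*
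- *The masks are computed from $(\theta,e,d,Y)$ and from $B$ within distance $3h$ of $\theta$.*
- *For a law $\mathsf R_e$ not depending on $B,V,\Gamma$, and a constant $C_h$ not depending on $p$,*
$$\mathbb E_{e,d}\big[\mathbf 1_{\rm regular}\,\mathrm{KL}\big(\mathrm{Law}(Y\mid e,d)\,\|\,\mathsf R_e\big)\big]\le C_h .$$

*Proof.* Write $\chi=\chi_h(h\psi/4)$. The product rule gives
$$\nabla P_j=\chi\beta_j\psi+O(h\|\psi\|+1),\quad\nabla^2P_j=\chi(\beta_jI+\nabla^2Q_j)+O(h),\quad\nabla^3P_j=\chi\nabla^3Q_j+O(h).\tag{3}$$
Each $P_j$ is supported in the ball of radius $\Lambda/10$, so the translates have disjoint supports. The derivative bounds follow from (2), (3) and (H3).

Put $\psi_j=\phi_j-o_j$. If $\phi_j$ avoids the supports with index other than $j$, then
$$\psi_{j+1}=\psi_j+\nabla P_j(\psi_j)-m_j.$$

*Near trajectories.* While $\|\psi_j\|<4/h$, the other supports are avoided and the masks cancel:
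$$\psi_{j+1}=(1+\beta_j)\psi_j+\nabla Q_j(\psi_j).\tag{4}$$
Suppose that $x\perp e$, $\|x\|<1/h+1$ and $|B(x)|<2$. By (1), the solution of (4) from $x$ is exactly
$$\bar\psi_j(x)=a_jx+f_jB(x)\,e.\tag{5}$$
Indeed, at this point the argument of $q_j$ is $B(x)(a_j,f_j)$, which lies where $q_j$ is quadratic. Taking $x=0$ completes (a).

Now let the rollout be regular and near. Put $z=\langle e,\theta\rangle$ and $x=\Pi\theta$, so $|z|\le h$. The map (4) is $(1+\kappa)$-Lipschitz, and hence
$$\|\psi_j-\bar\psi_j(x)\|\le2|z|.\tag{6}$$
In particular, $\|\psi_j\|<4/h$ throughout.

On $e^\perp$ near $x$, the final outer loss is $F(\bar\psi_r(\cdot)+\sum_im_i)$, and $F\circ\bar\psi_r=V+f_r\Gamma B$. The masks have norm $O(h)$ and all the gradients involved are Lipschitz. So for every fixed unit vector $v$,
$$\big\langle\mathcal G(\theta,\mathcal T)-\nabla(V+f_r\Gamma B)(\theta),\ v\big\rangle=O\big(h+|\langle e,v\rangle|\big).$$
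We have $\mathbb E|\langle e,v\rangle|\le p^{-1/2}$, and irregular tasks contribute an exponentially small amount. This proves the near case of (b).

*Far trajectories.* Let the rollout be regular and far, and put $\hat v=\theta/\|\theta\|$. Since $1<h\|\theta\|$, induction with (3) gives
$$\psi_j=\lambda_j\theta+O(h\|\theta\|),\qquad\lambda_j\in[1,2].$$
At each step $\psi_j$ is almost orthogonal to $d$. Thus $\|\phi_j-o_i\|\ge\Lambda/2$ for $i\ne j$, which justifies the next step of the induction.

For small $h$ we also have $\|\Pi\psi_j\|/a_j>R_0$. So the rollout does not depend on $B$, and $\nabla^2Q_j(\psi_j)$ is a multiple of $ee^\top$. By (3), $J\hat v=\lambda\hat v+O(h)$ for some $\lambda\in[1,2]$.

The final evaluation of $V$ is at a point of $e^\perp$ with norm above $R_0$ and direction $\hat v+O(h)$. By (H2), $\langle\mathcal G,\hat v\rangle\ge\mu-O(h)$. Averaging completes (b).

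*Information.* For a regular near rollout, let $Y=(y_j,y_j')_{j<r}$, where
$$y_j=\phi_{j+1}-\phi_j-\Lambda d-(a_{j+1}-a_j)x,\qquad y_j'=P_j(\psi_j).$$
Together with $\theta,e,d$, these determine the iterates and all inner values and gradients. This is the first property.

The recursion (4) involves no masks. By (6), it evaluates $B$ only within $3h$ of $\theta$. Given its solution, the masks are recovered from $Y$ by subtraction. This is the second property.

For the third, (5) and (6) give
$$y_j=(hg_j+\ell_j)+\big(h\upsilon_j+(f_{j+1}-f_j)B(x)\big)e,\qquad\|\ell_j\|\le4|z|,$$
where $\ell_j$ does not depend on the masks. Given $m_j$, the number $y_j'$ is uniform on an interval of length 2. Both $y'_j$ and the displayed coefficient of $e$ lie in $[-K_h,K_h]$, for some $K_h$ independent of $p$.

Define $\mathsf R_e$ by replacing these two scalars with independent uniform variables on $[-K_h,K_h]$, and $hg_j+\ell_j$ with an independent $\mathcal N(0,h^2I/p)$ vector. The conditioning of $g_j$ is symmetric and has probability at least $1/2$. By data processing, each $j$ therefore contributes at most
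$$\log2+8pz^2/h^2+\log(K_h/h)+\log K_h$$
to the divergence. Finally, $\mathbb Ez^2\le1/(ph^2)$. ∎

Now run a method on a randomly chosen problem whose tasks are built in this way. Each task may have its own random $B$.

In the *blind experiment*, each regular near rollout draws $Y$ from $\mathsf R_e$ instead. Its answer and its masks are computed by the formulas of Lemma 2(c), and later corrections use these masks. Everything else is unchanged. The blind experiment is only a comparison process, so its masks need not lie in their original ranges. Write $\mathbb P_0$ for its law.

**Lemma 3.** *For a method with at most $N$ rollouts and any event $E$,*
$$\mathbb P(E)\le\frac{C_hN+\log2}{\log(1/\mathbb P_0(E))}.$$

*Proof.* Both experiments apply the same map to a sequence of random variables. The conditional laws of these variables differ only for the vectors $Y$. The chain rule gives $\mathrm{KL}(\mathbb P\|\mathbb P_0)\le C_hN$. Data processing gives $\mathrm{KL}(\mathbb P\|\mathbb P_0)\ge\mathbb P(E)\log(1/\mathbb P_0(E))-\log2$. ∎

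*Proof of Theorem 3.* Choose $\epsilon<\epsilon_1<\epsilon^*$. By continuity, we can choose $\eta$ so that $(1-\eta)^2f_rL_1>\epsilon_1$. Put $\mu=(1-\eta)L_1$, so $\mu>\epsilon_1$.

Let $u$ be a uniform unit vector, shared by all tasks. Take $s$ large, then $R$ large, and set
$$B(x)=(1-\eta)\,\chi_1\Big(\frac{x}{2R}\Big)\,s\sin\frac{\langle u,x\rangle}s,$$
$$\Gamma(x)=\mu\cos\omega(\|x\|/R),\qquad V(x)=a_r\mu\int_0^{\|x\|}\sin\omega(t/R)\,dt .$$
Then (H1) and (H2) hold with $R_0=6R$.

Up to errors that vanish as $R\to\infty$, uniformly in $p$, the gradient of $F$ has two orthogonal parts of norms $\mu\sin\omega$ and $\mu|S'|\cos\omega$. Up to such errors, its Hessian has norm at most $\mu|S''|$. So (H3) holds.

Since $F(0)=0$ and $F\ge-L_1\sup|S|$, the initial gap is at most $\Delta_0=L_1\sup|S|+1$.

Suppose that $\|\theta\|\le1/h$ and $|\langle u,\theta\rangle|\le1$. Then $\theta$ is near. Up to an error that vanishes as $R\to\infty$, the gradient of $V+f_r\Gamma B$ is
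$$a_r\mu\sin\omega\cdot\frac\theta{\|\theta\|}+(1-\eta)f_r\mu\cos\omega\cdot\cos\frac{\langle u,\theta\rangle}s\cdot u,\qquad\omega=\omega(\|\theta\|/R).$$
The first term vanishes unless $\|\theta\|\ge R$. In that case the two directions have inner product at most $1/R$ in absolute value. Since $a_r\ge1\ge f_r$, the norm exceeds $\epsilon_1$ by a fixed margin when $s$ and $R$ are large. For small $h$, Lemma 2(b) gives $\|\nabla\mathcal M\|>\epsilon_1$ at all such points and at all far points.

Let $E$ be the event that some rollout is irregular, or that some starting point or the output has $\|\theta\|\le1/h$ and $|\langle u,\theta\rangle|>1$. Until $E$ occurs, the blind experiment can be simulated without $u$. Hence
$$\mathbb P_0(E)\le6(N+1)\exp(-ph^4/2).$$
By Lemma 3, $\mathbb P(E)<1-\epsilon/\epsilon_1$ when $N\le c'p$, with $c'$ small and $p$ large. So $\mathbb E\|\nabla\mathcal M(\hat\theta)\|>\epsilon$ on average over $u$, and therefore for some $u$. ∎

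## A.4 Theorem 4

### A chain of hidden directions

Split $x\in\mathbb R^p$ into $K$ blocks $x^1,\dots,x^K$, whose sizes $p_l$ differ by at most one. Let
$$\sigma(y)=\sqrt{1+\|y\|^2},\qquad\rho(y)=\nabla\sigma(y)=y/\sigma(y).$$
The map $\rho$ is 1-Lipschitz, has norm below 1, and has its first three derivatives bounded by $C$.

Given $u_l\in\mathbb R^{p_l}$, put $\Psi_0=1$ and, for $1\le l\le K$,
$$t_l=\langle u_l,\rho(x^l)\rangle,\qquad\Psi_l=\sin^2\omega(4t_l),\qquad\pi_l=\Psi_{l-1}\prod_{k=l}^K(1-\Psi_k).$$
Thus $\Psi_l=0$ for $t_l\le1/4$ and $\Psi_l=1$ for $t_l\ge1/2$. For $v=(v_1,\dots,v_K)$ define
$$H(x)=\sum_{l=1}^K\big[\sigma(x^l)-4\Psi_{l-1}(2+t_l)\big],\qquad Z_v(x)=\sum_{l=1}^K\pi_l\,\langle v_l,\rho(x^l)\rangle .$$

**Lemma 4.** *Suppose that $1\le\|u_l\|\le2$ for all $l$.*

1. *$H(0)-\inf H\le16K$, $\ \|\nabla H\|\le C\sqrt K$, and $\|\nabla^2H\|\le C$.*
2. *If $t_K\le1/2$, then $\|\nabla H\|\ge1/2$.*
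3. *$Z_v$ and its first three derivatives are bounded by $C\max_l\|v_l\|$.*
4. *There is $R=R(K)\ge1$ such that, for $\|x\|\ge R$, both $H+4Z_u$ and $H+4(1-\chi_1(x/R))Z_u$ have radial derivative at least $3/4$.*

*Proof.* Part 1 holds because $0\le2+t_l\le4$ and each summand involves at most two adjacent blocks.

For part 2, take the first $l$ with $t=t_l\le1/2$. Then $\Psi_{l-1}=1$, so $\lambda=-\partial H/\partial t_l\ge4$. The gradient in block $l$ is
$$g=\rho-(\lambda/\sigma)(u_l-t\rho).$$
If $\lambda/\sigma\ge2$, then $\langle g,u_l\rangle\le t-2(\|u_l\|^2-t^2)\le-1$. The last inequality is immediate for $t\le-1$ and follows from convexity in $t$ on $[-1,1/2]$. If $\lambda/\sigma<2$, then $\sigma>2$ and
$$\langle g,\rho\rangle=1-\sigma^{-2}-(\lambda/\sigma)\,t\,\sigma^{-2}\ge1/2.$$
In both cases $\|g\|\ge1/2$.

For part 3, put $\vartheta_k=\omega(4t_k)$ and $\Omega(\vartheta)=\bigotimes_k(\cos\vartheta_k,\sin\vartheta_k)$. This is a unit vector indexed by bit strings. Then $Z_v=\langle\Omega,\mathsf D\,\Omega\rangle$ for a diagonal matrix $\mathsf D$. Its entry is $\langle v_l,\rho(x^l)\rangle$ when the last 1 of the string is in position $l-1$. We take $l=1$ for the zero string, and the entry is 0 when $l=K+1$.

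For any direction $a$,
$$\langle\Omega(\vartheta+sa),\Omega(\vartheta+s'a)\rangle=\prod_k\cos((s-s')a_k).$$
So the $m$-th derivative of $\Omega$ along $a$ has squared norm $\mathbb E(\sum_k\pm a_k)^{2m}$, with independent uniform signs. This is at most $15\|a\|^{2m}$ for $m\le3$.

The map $x\mapsto\vartheta$ acts blockwise, so its first three derivatives are bounded by $C$. The matrix $\mathsf D$ and its first three derivatives are bounded by $C\max_l\|v_l\|$. The chain and product rules give part 3.

For part 4, $\langle\nabla\sum_l\sigma(x^l),x\rangle\ge\|x\|-K$. The derivative of $\rho$ at $y$ along $y$ is $y/\sigma(y)^3$, which is bounded. The derivative of the cutoff along $x$ is also bounded. So all the other terms have derivative along $x$ bounded in terms of $K$ alone. Divide by $\|x\|$. ∎

### The hard problem

Take $\eta=1/2$, so that $f_r\ge\tau/4$. Let $c_1>0$ be small in terms of $L_1,L_2,L_3,\Delta$, and set
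$$K=\Big\lfloor\frac\Delta{200\epsilon}\Big\rfloor,\qquad\nu=\frac{f_rc_1^2}{16\epsilon},\qquad k_0=\Big\lfloor\frac{\nu^2}{1000}\Big\rfloor.$$
If $c$ is small and $\epsilon\le c\tau$, then $K,k_0\ge1$ and $Kk_0>c\tau^2\epsilon^{-3}$. It suffices to defeat methods with $n<Kk_0$ corrections.

Draw independent $u_l\sim\mathcal N(0,2I/p_l)$ once. If some $\|u_l\|\notin[1,2]$, stop both experiments. For each task, draw independent $\xi_{\mathcal T,l}$ with the same law, and replace any of norm above 2 by zero. They remain centered.

Put $X_{\mathcal T,l}=u_l+\nu\xi_{\mathcal T,l}$, and build the task from
$$B_{\mathcal T}=-\frac{c_1}\nu\,\chi_1(x/R)\,Z_{X_{\mathcal T}},\qquad V=4\epsilon(H+4Z_u),\qquad\Gamma=c_1 .$$

Since $\|X_{\mathcal T,l}\|\le4\nu$, Lemma 4(3) gives (H1) with $R_0=3R$, and $|B_{\mathcal T}|\le1$. Lemma 4(4) gives (H2) with $\mu=3\epsilon/2$. Also
$$\|\nabla F\|\le C\epsilon\sqrt K+c_1,\qquad\|\nabla^2F\|\le C\epsilon+c_1\sup|S''|,$$
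so (H3) holds. By Lemma 2(a), the initial gap is at most
$$64\epsilon K+C\epsilon+c_1\sup|S|+O(h)\le\Delta.$$

By the choice of $\nu$,
$$V+f_r\Gamma\,\mathbb E_{\mathcal T}B_{\mathcal T}=4\epsilon\big[H+4(1-\chi_1(x/R))Z_u\big].$$
For small $h$, Lemmas 2(b) and 4 therefore show that
$$t_K(\theta)\le1/2\quad\Longrightarrow\quad\|\nabla\mathcal M(\theta)\|\ge1.4\,\epsilon.\tag{7}$$
We also require $3h<1/16$.

### Progress along the chain

List the following points in the order in which they arise, and call them *probes*:

- the starting point of each rollout;
- each point at which $V$ is evaluated to answer a request;
- each point at which $B_{\mathcal T}$ is evaluated along the trajectory of a correction;
- the output $\hat\theta$.

For $N\le p$ there are $O(p)$ probes.

Stage 1 starts with the first probe. Stage $l$ ends at the first probe with $t_k\ge1/8$ for some $k\ge l$. That probe is examined again as the first probe of stage $l+1$. A stage is *short* if it ends and at most $k_0$ corrections were in progress during it.

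Let $E_0$ be the event that some $\|u_l\|\notin[1,2]$, some drawn $\xi_{\mathcal T,l}$ is truncated, or some rollout is irregular. Its $\mathbb P_0$-probability is exponentially small in $p$. Let $E$ be the union of $E_0$ and the event that some stage is short. We claim that $\mathbb P_0(E)$ is also exponentially small.

Fix $l$ and work outside $E_0$. Within distance $1/16$ of any probe before the end of stage $l$, we have $\Psi_k=0$ for all $k\ge l$. There $\pi_k=0$ for $k>l$, and $\pi_l=\Psi_{l-1}$. Hence the two terms of $H+4Z_u$ that contain $t_l$ cancel. So $V$ depends only on $u_1,\dots,u_{l-1}$. Likewise, $B_{\mathcal T}$ depends only on these vectors and on $X_{\mathcal T,1},\dots,X_{\mathcal T,l}$.

In the blind experiment, the answer to a regular rollout does not use $B_{\mathcal T}$. The masks needed for a later correction use $B_{\mathcal T}$ only within $3h$ of an earlier probe.

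Consider a simulator that sets $\Psi_k=0$ for $k\ge l$, ignores truncation, and reads $X_{\mathcal T,l}$ only when a correction needs it. It never reads $u_l,\dots,u_K$. Outside $E_0$, it generates the correct probes up to and including the one that ends stage $l$. Moreover, it reads no $X_{\mathcal T,l}$ before stage $l$, since until then $\Psi_{l-1}$ vanishes near all probes.

Stop the simulator before it reads more than $k_0$ of these vectors, and pad the list with fresh copies if it reads fewer. Each vector is chosen before its noise is seen. So the list is distributed as $u_l+\nu\xi^{(i)}$, $i\le k_0$, with independent Gaussian $\xi^{(i)}$.

Let $\bar u$ be the conditional mean of $u_l$ given this list. It is an isotropic centered Gaussian with
$$\mathbb E\|\bar u\|^2=\frac{2k_0}{k_0+\nu^2}\le\frac1{500}.$$
Thus $\|\bar u\|\le1/16$, except with exponentially small probability.

The vector $u_l-\bar u$ and the vectors $u_k$ for $k>l$ are independent of all simulated probes. Each is centered Gaussian with covariance at most $2I/\lfloor p/K\rfloor$. Its inner product with the relevant $\rho$-block of a probe reaches $1/16$ only with exponentially small probability. A union bound over probes, blocks and stages proves the claim.

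Lemma 3 now gives $\mathbb P(E)\le1/10$ for $N\le c'p$, with $c'$ small and $p$ large. Fix admissible $u_1,\dots,u_K$ for which the conditional probability of $E$ is at most $1/10$.

Outside $E$, each completed stage involves at least $k_0+1$ corrections, at most one of which began in an earlier stage. Since $n<Kk_0$, stage $K$ never ends. So $t_K(\hat\theta)<1/8$, and (7) gives
$$\mathbb E\|\nabla\mathcal M(\hat\theta)\|\ge0.9\cdot1.4\,\epsilon>\epsilon.\qquad∎$$
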